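# Positive Definiteness of Geodesic Matérn and Exponential Kernels on Domains with Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods are often applied to data from regions with obstacles, such as estuaries or robot workspaces. A simple way to respect this geometry is to evaluate a standard kernel at the shortest-path distance. This can destroy positive definiteness, which prompts the question: can a suitable length scale restore it? We answer this for Matérn and powered exponential kernels on all bounded Lipschitz domains in $\mathbb R^d$, and find that the length scale plays no role. The kernel is positive definite exactly when the domain is convex, or when the domain is planar and simply connected and the kernel is no smoother than the Laplace kernel. In particular, in dimension three and above, an arbitrarily small dent in the boundary invalidates every kernel in both families. On non-convex polyhedra in these dimensions, the kernel matrix of $n$ random points at length scale $\kappa\le1$ is positive semi-definite with probability at most $Ce^{-cn\kappa^d}$. This settles, for Euclidean domains, a problem posed by Feragen and Hauberg.

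## 1 Introduction

Gaussian processes and other kernel methods usually assume that nearby inputs have similar outputs. In a region with obstacles, Euclidean distance measures nearness poorly: two points on opposite sides of a peninsula can be close on a map and far apart by water. A long-standing remedy is to keep a familiar kernel and replace Euclidean distance by the length of the shortest path inside the region [20].

The resulting *geodesic kernel* need not be positive definite [5]. Feragen, Lauze and Hauberg [10] showed that positive definiteness at *all* length scales strongly restricts the geometry. A practitioner, however, needs only one length scale, and only on a finite sample. Feragen and Hauberg [9] observed wide ranges of length scales at which random kernel matrices are positive definite and still predict well. They posed the open problem of determining how the probability of this event depends on the geometry of the space and on the sample.

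Euclidean domains look like a favorable case. They have no interior curvature, and near each interior point the two distances agree exactly. One might therefore expect a short length scale, or a sufficiently rough kernel, to be safe.

In this work, we determine exactly when this is so. Let $\nu$ be the Matérn smoothness, or half the exponent of a powered exponential kernel, so that $\nu=1/2$ gives the Laplace kernel. Each entry below holds at every length scale.

| Bounded Lipschitz domain in $\mathbb R^d$ | $\nu\le 1/2$ | $\nu>1/2$ |
|---|---|---|
| Convex | valid | valid |
| Non-convex, $d=2$, simply connected | valid | invalid |
| $d=2$, not simply connected | invalid | invalid |
| Non-convex, $d\ge3$ | invalid | invalid |

**Contributions.** The positive entries are classical or essentially known. We prove all of the negative ones. Our main theorem identifies an obstruction that comes from the shadows cast by the boundary. It is local, so it also applies to compactly supported kernels of any radius, and it needs no smoothness of the boundary beyond the Lipschitz condition. A separate argument handles planar domains with holes. We then deduce bounds on the probability that a random kernel matrix is positive semi-definite.

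## 2 Background

We call a symmetric kernel *valid* if all of its finite kernel matrices are positive semi-definite. For a connected open set $\Omega\subset\mathbb R^d$, let $\rho(x,y)$ be the infimum of the lengths of paths in $\Omega$ from $x$ to $y$. Given a *profile* $\psi:[0,\infty)\to\mathbb R$, define the Euclidean and geodesic kernels
$$k_0(x,y)=\psi(|x-y|),\qquad k(x,y)=\psi(\rho(x,y)).$$
A length scale $\kappa$ is introduced by replacing $\psi$ with $\psi(\cdot/\kappa)$. The Matérn and powered exponential profiles are
$$\psi(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)\quad(\nu>0),\qquad\qquad \psi(r)=e^{-r^{2\nu}}\quad(0<\nu\le1),$$
where $K_\nu$ is a modified Bessel function. For both, $k_0$ is valid in every dimension.

### 2.1 Validity at All Length Scales

A symmetric function $g$ is *conditionally negative definite* if $\sum_{i,j}c_ic_jg(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. The standard tool for studying distance-based kernels is the following.

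**Result 1** (Schoenberg; see [3, Chapter 3]). *The kernel $e^{-tg}$ is valid for every $t>0$ if and only if $g$ is conditionally negative definite.*

A profile is *completely monotone* if it is a mixture of the functions $e^{-tr}$, $t\ge0$. Both profiles above have this property when $\nu\le1/2$ [14]. By Result 1, such profiles give valid kernels whenever $\rho$ is conditionally negative definite. In the other direction, Result 1 can only show that *some* length scale fails.

### 2.2 Related Work and State of the Problem

Most results that exclude every length scale concern manifolds without boundary. On spheres, geodesic Matérn kernels are valid exactly when $\nu\le1/2$ [14]. The geodesic Gaussian kernel is never valid on non-simply-connected closed manifolds [15], nor on many symmetric spaces [6]. Li [16] studies geodesic Matérn kernels on positive definite matrices, and Venet [23] uses closed geodesics to rule out conditional negative definiteness. Anderes, Møller and Rasmussen [1] treat metric graphs.

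Two works are closest to ours. Gimperlein, Goffeng and Louca [13] analyze the Laplace kernel at short length scales, including on manifolds with boundary. They assume that the squared distance is smooth near the diagonal, which shortest-path distances generally violate at a non-convex boundary. They also point out that off-diagonal singularities of a distance can outweigh the diagonal one, a principle that our proofs exploit. Chalopin, Chepoi and Naves [4] use a Crofton formula to embed non-positively curved surfaces isometrically into $L^1$. Our positive planar result is essentially theirs, and we include a short proof for completeness.

For domains, the literature has mainly responded to failures of validity by building other models, based on multidimensional scaling [17], diffusions [19], differential equations [2], or visibility graphs [12]. We know of no earlier characterization of the domains on which the geodesic kernels themselves are valid.

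## 3 Geodesic Kernels on Lipschitz Domains

We begin with the setting. Write $B_R$ for the open ball of radius $R$ about the origin in $\mathbb R^d$.

**Assumption 2.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and connected. At each boundary point there are orthonormal coordinates $(s,z)\in\mathbb R^{d-1}\times\mathbb R$ centered at that point, a radius $R>0$, and a Lipschitz function $\varphi$, such that $\Omega\cap B_R=\{z>\varphi(s)\}\cap B_R$.

**Assumption 3.** The profile is continuous, $\psi(0)=1$, and $k_0$ is valid on $\mathbb R^d$. On some interval $(0,r_*]$, the profile is continuously differentiable with $\psi'<0$. For some $q\in(0,2]$ and $C_\psi>0$,
$$|\psi'(r)|\le C_\psi\,(r/r')^{q-1}\,|\psi'(r')|,\qquad 0<r\le r'\le r_*. \tag{1}$$

We then say that $\psi$ *has order $q$*. This holds whenever $-\psi'(r)\asymp r^{q-1}$ near zero. It is unaffected by the length scale, and a profile of order $q$ also has every smaller positive order.

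Powered exponential profiles have order $2\nu$. For Matérn profiles, $-\psi'(r)$ is proportional to $r^\nu K_{|\nu-1|}(r)$. Near zero this is comparable to $r^{2\nu-1}$, $r\ln(1/r)$ or $r$, according as $\nu<1$, $\nu=1$ or $\nu>1$. They therefore have order $\min(2\nu,3/2)$.

### 3.1 Non-convex Domains

Our first result shows that, outside a narrow range of parameters, validity forces the geodesic distance to be Euclidean.

**Theorem 4.** *Under Assumptions 2 and 3, suppose that $d+q>3$. Then $k$ is valid if and only if $\Omega$ is convex.*

The proofs are in Appendix B. We place two stacks of flat disks on opposite sides of a bump in the boundary, so that only the two bottom disks have an obstructed view of each other. Weighting the disks as a finite difference makes the Euclidean quadratic form small. Passing to the geodesic kernel changes only the interaction between the bottom disks, and can only decrease it. Validity therefore limits how much of the view the bump can block.

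The Euclidean bound is a quantitative trace estimate. Trace theorems were used to study kernels restricted to submanifolds by Fuselier and Wright [11] and Rosa et al. [21]. We need only a version for hyperplanes, which we prove directly.

For $q>1$, a single obstructing point gives a contradiction. The main difficulty is the case $q\le1$, since a Lipschitz boundary can consist of thin spikes that block very little. We show that a shallow bump which blocks little must have a steeper bump nearby. Steep bumps allow the reference plane to be tilted by a fixed amount. Repeating these two steps produces unbounded slopes, which a Lipschitz function cannot have.

For $d\ge3$, the condition $d+q>3$ is automatic. The theorem then also covers rational quadratic kernels, and the compactly supported Askey and Wendland kernels that are valid on $\mathbb R^d$.

### 3.2 Planar Domains

Theorem 4 leaves open the case of rough kernels in the plane. Here the answer is topological.

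**Theorem 5.** *Under Assumptions 2 and 3, suppose that $d=2$ and $\psi$ is completely monotone. Then $k$ is valid if and only if $\Omega$ is simply connected.*

To prove necessity, we find two regions joined by two competing routes around a hole. The length of each route is a function of one endpoint plus a function of the other. The routes therefore tie on a product of two one-dimensional sets. The resulting crease in the kernel is too large to satisfy the Cauchy–Schwarz inequality.

Applied to the Laplace kernel, Theorem 5 also shows that the strict inequality in Theorem 4 cannot be relaxed.

### 3.3 Summary of Results

Together, the two theorems give the classification stated in the introduction.

**Corollary 6.** *Let $\Omega$ satisfy Assumption 2, and let $\psi$ be a Matérn or powered exponential profile with parameter $\nu$. The following are equivalent.*

1. *The geodesic kernel is valid at some length scale.*
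2. *The geodesic kernel is valid at every length scale.*
3. *Either $\Omega$ is convex, or $d=2$, $\Omega$ is simply connected and $\nu\le1/2$.*

*For $0<\nu\le1$, these are also equivalent to conditional negative definiteness of $\rho^{2\nu}$.*

The reproducing kernel Hilbert space of the Euclidean Matérn kernel is the Sobolev space $H^{\nu+d/2}$. Convexity thus becomes necessary precisely when $\nu+d/2>3/2$. This is the order above which Sobolev functions have normal derivatives with traces on hyperplanes.

## 4 Random Kernel Matrices

We now turn to the probability in the question of Feragen and Hauberg. Let $x_1,\dots,x_n$ be independent samples from a density on $\Omega$ that is bounded away from zero. Let $P_n(\kappa)$ be the probability that the matrix with entries $\psi(\rho(x_i,x_j)/\kappa)$ is positive semi-definite.

Say that $\Omega$ has a *re-entrant corner* if, at some boundary point, the function $\varphi$ of Assumption 2 can be taken positively homogeneous of degree one and non-convex. By Result 8 below, every non-convex polygon or polyhedron satisfying Assumption 2 has one.

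**Theorem 7.** *Suppose that Assumptions 2 and 3 hold.*

1. *For each fixed $\kappa$, if the kernel is valid then $P_n(\kappa)=1$ for all $n$. Otherwise, $P_n(\kappa)\le Ce^{-cn}$ for some $c,C>0$.*
2. *If $d+q>3$ and $\Omega$ has a re-entrant corner, there are $c,C>0$ such that*
$$P_n(\kappa)\le Ce^{-cn\kappa^d}\qquad\text{for all } n\ge1 \text{ and } 0<\kappa\le1.$$

For uniform sampling, $n\kappa^d$ is proportional to the expected number of observations in a ball of radius $\kappa$ inside $\Omega$. In the second case, then, the matrix can be positive semi-definite with high probability only if this number stays bounded as the sample grows.

## 5 Conclusion

We classified the bounded Lipschitz domains on which geodesic Matérn and powered exponential kernels are valid. Apart from rough kernels on simply connected planar domains, validity requires convexity, and tuning the length scale does not help. Our results concern Euclidean domains, whereas the question of Feragen and Hauberg also covers other geodesic spaces. We have not estimated the size of the negative eigenvalues. Doing so would show how much observation noise is needed to mask them.

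## A Preliminaries

We write $B(c,r)$ for a closed ball and $t_+=\max(t,0)$. The notation $a\lesssim b$ hides a positive constant factor. For compactly supported finite signed measures, put $k(u,v)=\iint k\,\mathrm du\,\mathrm dv$. If $k$ is continuous and valid, approximation by discrete measures gives $k(u,u)\ge0$, and hence $k(u,v)^2\le k(u,u)\,k(v,v)$.

### A.1 Distances and Convexity

We call the coordinates of Assumption 2 a *chart*, and write $\Lambda\ge1$ for a Lipschitz constant of $\varphi$. Let $X=\overline\Omega$.

Two nearby points $x,y\in X$ in a chart can be joined by moving up by $\Lambda|x-y|$, then straight across, then down. This path has length at most $(1+2\Lambda)|x-y|$ and lies in $\Omega$, except possibly at its ends. Thus $\rho$ extends to a metric on $X$ that induces the Euclidean topology.

A rectifiable path in $X$ can be cut into finitely many pieces, each lying in a chart or in $\Omega$. Raising the former by $\epsilon$ and reconnecting the pieces moves the path into $\Omega$, at a cost of $O(\epsilon)$ in length. So $\rho$ is also the shortest-path distance in $X$. Shortest paths in $X$ exist by the Arzelà–Ascoli theorem.

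**Result 8** (Tietze–Nakajima; see [22]). *A closed, connected, locally convex subset of $\mathbb R^d$ is convex.*

Since $\Omega$ is the interior of $X$, a non-convex $\Omega$ has a chart in which $\varphi$ is not convex on any ball about $0$.

### A.2 Measures on Level Sets

**Lemma 9.** *Let $F$ be locally Lipschitz on a connected open set $U\subset\mathbb R^2$, and let $I\subset F(U)$ be an open interval. For almost every $a\in I$, there are a unit vector $e$ and a probability measure $\pi$, compactly supported in an open disk contained in $U$, such that:*

- *$F=a$ and $\partial_eF>0$ on the support of $\pi$;*
- *$\pi(B(x,r))\lesssim r$ for all $x$ and $r$.*

*Proof.* For $a\in I$, the set $\{F=a\}$ disconnects $U$, so it has positive one-dimensional Hausdorff measure $\mathcal H^1$. By Rademacher's theorem and the coarea formula [8], for almost every $a$ the gradient of $F$ exists and is nonzero at $\mathcal H^1$-almost every point of this set. Choose a signed coordinate vector $e$ and a disk such that $\{F=a,\ \partial_eF>0\}$ has positive $\mathcal H^1$ measure within the disk. Frostman's lemma [18, Chapter 8] states that a Borel set of positive $\mathcal H^1$ measure contains the compact support of a probability measure with the required growth bound. ∎

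### A.3 Peaks

Fix a chart, and let $D\subset\mathbb R^{d-1}$ be the ball about $0$ of radius $\min(R,r_*)/(100\Lambda)$. For $p\in\mathbb R^{d-1}$, put
$$f_p(s)=\varphi(s)-p\cdot s.$$
A point $(s,\,p\cdot s+t)\in B_R$ lies in $\Omega$ exactly when $t>f_p(s)$.

**Definition 10.** Let $0<\delta\le1/2$ and $M\ge1$. A *peak of $f_p$ of type $(\delta,M)$* consists of a center $c$, a unit direction $e$, a width $\ell$ and a height $h\in(0,\ell]$, such that $B(c,3\ell)\subset D$ and
$$f_p\le f_p(c)+Mh\quad\text{on }B(c,3\ell), \tag{2}$$
$$f_p<f_p(c)-h\quad\text{on }B(c-\ell e,\delta\ell)\cup B(c+\ell e,\delta\ell). \tag{3}$$
Its *steepness* is $\sigma=h/\ell$.

For $p\ne0$, evaluating (2) at $c-3\ell p/|p|$ shows that every peak satisfies
$$|p|\le\Lambda+M\sigma. \tag{4}$$

## B Proofs

This appendix uses the lemmas of Appendices C, D and E. We start with a local form of Theorem 4.

**Proposition 11.** *Under Assumptions 2 and 3, let $d+q>3$. If $\varphi$ is not convex on any ball about $0$, then $k$ is not valid on $\Omega\cap B_R$.*

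*Proof.* Suppose that $k$ is valid there. Continuous midpoint-convex functions are convex, so there are $c,e,\ell$ with $B(c,3\ell)\subset D$ and
$$\varphi(c)>\tfrac12\big(\varphi(c-\ell e)+\varphi(c+\ell e)\big).$$
Choose $p$ parallel to $e$ so that $f_p(c-\ell e)=f_p(c+\ell e)$. For small $h$ and $\delta$ and large $M$, this gives a peak in direction $e$.

*Case $q>1$.* Lemma 14 provides peaks of one fixed type with arbitrarily small steepness $\sigma$. Apply Lemma 13 to each, using its center as the only point. We get $1\lesssim\sigma^{q-1}$, a contradiction.

*Case $q\le1$.* Here $d\ge3$, and we may lower $q$ so that $q<1$. Fix a unit vector $e'\in\mathbb R^{d-1}$ orthogonal to $e$. Take $\delta_*$ and $\beta$ from Lemma 15, and let $\sigma_*=\sigma_0(\delta_*,6)$. We claim the following.

> If $f_p$ has a peak of any type with direction $e$ and steepness $\sigma$, then there is a $p'$ with $p'\cdot e\ge p\cdot e+\sigma/8$ such that $f_{p'}$ has a peak of type $(\delta_*,6)$ with direction $e$ and steepness at least $\sigma_*^{1/\beta}$.

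Lemma 14 gives $p'$, together with peaks of $f_{p'}$ of one fixed type, in direction $e$, with arbitrarily small steepness. Apply Lemma 15 to one whose steepness is small enough. This gives a peak of type $(\delta_*,6)$, in direction $e'$, with steepness at most $\sigma_*$.

Now apply Lemma 15 repeatedly, alternating between the directions $e$ and $e'$. The steepness at least doubles each time. Stop when it first exceeds $\sigma_*$. By the upper bound in Lemma 15, the preceding peak has steepness at least $\sigma_*^{1/\beta}$, and so does the last one. One of these two peaks has direction $e$, which proves the claim.

Iterating the claim gives peaks of type $(\delta_*,6)$ with $p\cdot e\to\infty$. This contradicts (4), which gives $|p|\le\Lambda+6$. ∎

**Proof of Theorem 4.** If $\Omega$ is convex, then $k=k_0$. Otherwise, combine Result 8 with Proposition 11. ∎

**Proof of Theorem 5.** If $\Omega$ is simply connected, Lemma 16 and Result 1 show that each kernel $e^{-t\rho}$ is valid. So is their mixture $k$.

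Suppose that $\Omega$ is not simply connected. Take $U,V,A,F,I$ from Lemma 18, so that
$$\rho(x,y)=A(x)+A(y)-\big(F(x)+F(y)\big)_+\qquad\text{on }U\times V. \tag{5}$$
Apply Lemma 9 to $F$ on $U$ and to $-F$ on $V$, at a common level $a\in I$. This gives pairs $(\pi,e)$ and $(\pi',e')$. For small $h>0$, let $u_h$ be the translate of $\pi$ by $he$, minus $\pi$. Define $v_h$ in the same way from $(\pi',e')$.

*The cross term.* For $x$ and $y$ in the two supports, put
$$\alpha_h=F(x+he)-a,\qquad \beta_h=-F(y+he')-a.$$
Both are $O(h)$ uniformly. For fixed $x,y$, both are positive once $h$ is small. In that case, (5) gives
$$\rho(x+he,y+he')-\rho(x+he,y)-\rho(x,y+he')+\rho(x,y)=\alpha_h-(\alpha_h-\beta_h)_+=\min(\alpha_h,\beta_h).$$
The four distances are bounded away from zero and differ by $O(h)$, and $\psi$ is smooth on $(0,\infty)$. Taylor's theorem and dominated convergence give
$$\lim_{h\to0}\frac{k(u_h,v_h)}{h}=\iint\psi'(\rho(x,y))\,\min\big(\partial_eF(x),-\partial_{e'}F(y)\big)\,\mathrm d\pi(x)\,\mathrm d\pi'(y)<0. \tag{6}$$
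The sign is strict because a nonconstant completely monotone profile has $\psi'<0$ everywhere.

*The diagonal terms.* We may assume $q<1$. By (1), $|\psi'(r)|\lesssim r^{q-1}$ for bounded $r$. Since $\psi''$ is nonnegative and decreasing, $\psi''(r)\le2|\psi'(r/2)|/r\lesssim r^{q-2}$. The measure $u_h$ is supported in a disk inside $\Omega$, where $\rho$ is Euclidean. Hence
$$k(u_h,u_h)=\iint\big[2\psi(|x-y|)-\psi(|x-y+he|)-\psi(|x-y-he|)\big]\,\mathrm d\pi(x)\,\mathrm d\pi(y).$$
The integrand is $O(h^q)$ when $|x-y|\le2h$, and $O(h^2|x-y|^{q-2})$ otherwise. Summing over dyadic annuli gives
$$|k(u_h,u_h)|\lesssim h^{1+q}+\sum_{j\ge1}h^2(2^jh)^{q-1}\lesssim h^{1+q}.$$
The same bound holds for $v_h$. If $k$ were valid, Cauchy–Schwarz would give $k(u_h,v_h)=O(h^{1+q})$, contradicting (6). ∎

**Proof of Corollary 6.** If $d\ge3$ or $\nu>1/2$, the profile has an order $q$ with $d+q>3$, and Theorem 4 applies. Otherwise Theorem 5 applies. The hypotheses of both theorems are unchanged by rescaling the profile. The last assertion follows from Result 1, applied to the powered exponential profile. ∎

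**Proof of Theorem 7.** The valid case is immediate. If a continuous kernel is invalid, there are disjoint balls $O_1,\dots,O_m\subset\Omega$ such that any choice of one point from each gives a matrix with a negative eigenvalue. The sample matrix can be positive semi-definite only if one of these balls contains no sample. A union bound proves the first assertion.

For the second, use the chart at the corner. For small $r$, Appendix A.1 shows that nearly shortest paths between points of $\Omega\cap B_r$ stay in $B_R$. This holds both in $\Omega$ and in the cone $\{z>\varphi(s)\}$, so the two path distances agree on $\Omega\cap B_r$. Consequently,
$$\rho(\kappa x,\kappa y)=\kappa\rho(x,y)\qquad\text{for }x,y\in\Omega\cap B_r,\quad 0<\kappa\le1.$$
Proposition 11, with $r$ in place of $R$, gives balls $O_i\subset\Omega\cap B_r$ as above for $\kappa=1$. The balls $\kappa O_i$ then have the same property at length scale $\kappa$. Each has probability at least $c\kappa^d$, so $P_n(\kappa)\le me^{-cn\kappa^d}$. ∎

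## C Trace Estimates and Shadows

We first bound the Euclidean quadratic form of a stack of disks. Fix a smooth probability density $\chi$ on $\mathbb R^{d-1}$ that is supported in $B(0,3/4)$ and positive on $B(0,1/2)$.

**Lemma 12.** *Let $(S-a)/r$ have density $\chi$, and let $\pi_j$ be the law of $(S,\ p\cdot S+t+jH)$. Put*
$$u=\sum_{j=0}^d(-1)^j\binom dj\pi_j.$$
*If $0<h\le\min(H,r_*)$, then*
$$k_0(u,u)\lesssim(H/h)^{2d}\,(h/r)^{d-1}\,(1-\psi(h)),$$
*with a constant depending only on $d$ and $\chi$.*

*Proof.* By Bochner's theorem, $k_0(u,u)=\int|\hat u|^2\,\mathrm d\mu$ for a rotation-invariant probability measure $\mu$. Writing $\xi=(\xi_s,\xi_z)$, we have
$$|\hat u(\xi)|=|1-e^{iH\xi_z}|^d\,\big|\hat\chi\big(r(\xi_s+p\xi_z)\big)\big|.$$
The first factor is at most $(2H/h)^d\min(1,h|\xi|)^d$.

Let $\vartheta$ be the angle between $\xi$ and the line spanned by $(-p,1)$. Then $|\xi_s+p\xi_z|\ge|\xi|\sin\vartheta$. Since $\hat\chi$ decays rapidly, the square of the second factor, averaged over the sphere $|\xi|=\tau$, is bounded by a constant times
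$$\int_0^{\pi/2}\vartheta^{d-2}(1+r\tau\vartheta)^{-2d}\,\mathrm d\vartheta\lesssim(r\tau)^{-(d-1)}.$$
Using $\min(1,y)^{2d}y^{-(d-1)}\le\min(1,y)^2$ with $y=h\tau$, we obtain
$$k_0(u,u)\lesssim(H/h)^{2d}(h/r)^{d-1}\int\min(1,h|\xi|)^2\,\mathrm d\mu(\xi).$$
The average of $1-\cos(x\cdot\xi)$ over $|x|\le h$ is comparable to $\min(1,h|\xi|)^2$. So the last integral is comparable to the average of $1-\psi(|x|)$ over that ball, which is at most $1-\psi(h)$. ∎

The next lemma limits how many separated points can lie near the top of a peak, across its direction. It is the only step in the proof of Proposition 11 that uses validity directly.

**Lemma 13.** *Suppose that $k$ is valid on $\Omega\cap B_R$. For each type $(\delta,M)$, there are $C,\sigma_1>0$ with the following property. Consider a peak $(c,e,\ell,h)$ of some $f_p$, of this type, with steepness $\sigma\le\sigma_1$. Suppose that $s_1,\dots,s_N\in B(c,\delta\ell/8)$ satisfy*
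$$f_p(s_i)\ge f_p(c)-h/2$$
*and, for $i\ne j$,*
$$|s_i-s_j|\ge h,\qquad |e\cdot(s_i-s_j)|\le\tfrac12|s_i-s_j|. \tag{7}$$
*Then $N\le C\sigma^{q-1}$.*

*Proof.* Constants may depend on $d,q,C_\psi,\Lambda,\delta,M$. Put $H=13(M+1)h/\delta$, and take $\sigma_1$ so small that $dH\le\ell$. Then $h\le\delta\ell/2$, and (4) gives $|p|\le2\Lambda$. Define
$$\Pi(s)=\big(s,\ p\cdot s+f_p(c)-h\big).$$
Let $u_\pm$ be the measures of Lemma 12 with $a=c\pm\ell e$, $r=\delta\ell$ and $t=f_p(c)-h$. Their bottom layers are the laws of $\Pi(S_\pm)$, where we take $S_-$ and $S_+$ independent. By the choice of $D$, all layers lie in $B_{R/2}$.

*Step 1: only the bottom layers are obstructed.* By (3), each stack lies in a convex subset of $\Omega$. So $\rho$ is Euclidean within each stack.

Consider a segment from layer $j$ of one stack to layer $j'$ of the other, with $j+j'\ge1$, parametrized by $\tau\in[0,1]$. Its projection to $\mathbb R^{d-1}$ has length at most $3\ell$. For $\tau\le\delta/12$ or $\tau\ge1-\delta/12$, the projection lies in one of the balls in (3), so the point is in $\Omega$. For all other $\tau$, the point lies above the plane $\Pi$ by at least $\delta H/12>(M+1)h$, so it is in $\Omega$ by (2).

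Thus $k$ and $k_0$ differ only between the two bottom layers, both of which have coefficient $+1$. Put $u=u_-+u_+$, $x=\Pi(S_-)$ and $y=\Pi(S_+)$. Then
$$0\le k(u,u)=k_0(u,u)-2E,\qquad E=\mathbb E\big[\psi(|x-y|)-\psi(\rho(x,y))\big].$$
Since $k_0(u,u)\le2k_0(u_-,u_-)+2k_0(u_+,u_+)$, Lemma 12 gives
$$E\lesssim\sigma^{d-1}(1-\psi(h)). \tag{8}$$

*Step 2: each point obstructs many segments.* Let $\eta=1/(12\Lambda)$, and let $\mathcal E_i$ be the event that the segment $[S_-,S_+]$ meets $B(s_i,\eta h)$.

This segment makes an angle of at most $\pi/6$ with $e$. By (7), the projections of the $s_i$ onto its orthogonal complement are at least $h/2$ apart. Hence the events $\mathcal E_i$ are disjoint.

With probability bounded below, $S_-\in B(c-\ell e,\delta\ell/8)$. For such $S_-$, consider the tube
$$\big\{S_-+\tau(s_i-S_-)+w:\ |\tau-2|\le\delta/32,\ |w|\le\eta h\big\}.$$
Its points are within $\tfrac38\delta\ell+\tfrac1{16}\delta\ell+\tfrac1{16}\delta\ell=\delta\ell/2$ of $c+\ell e$. The density of $S_+$ there is at least a constant times $\ell^{-(d-1)}$. The tube has volume at least a constant times $\ell h^{d-2}$. If $S_+$ lies in it, the segment contains $s_i+w/\tau$, so $\mathcal E_i$ occurs. Therefore
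$$\mathbb P(\mathcal E_i)\gtrsim\sigma^{d-2}. \tag{9}$$

*Step 3: obstruction lengthens paths.* The function $f_p$ is $3\Lambda$-Lipschitz. So on $\mathcal E_i$, the segment $[x,y]$ contains a point $w$ at vertical depth at least $h/4$ below the graph of $\varphi$. Its distance $g$ from $\Omega$ satisfies $g\gtrsim h$. Every path in $\Omega$ from $x$ to $y$ crosses the hyperplane through $w$ orthogonal to $y-x$. Therefore
$$\rho(x,y)\ge\sqrt{|x-w|^2+g^2}+\sqrt{|w-y|^2+g^2}\ge\sqrt{|x-y|^2+4g^2}.$$
For all pairs in the bottom layers, Step 1 also gives
$$\ell\le|x-y|\le\rho(x,y)\le|x-y|+2H\le11\Lambda\ell\le r_*.$$
In particular, the integrand defining $E$ is nonnegative, and $\rho(x,y)-|x-y|\gtrsim h^2/\ell$ on each $\mathcal E_i$.

Integrating (1) over $r\in(0,h)$ gives
$$|\psi'(r')|\gtrsim h^{-q}\ell^{q-1}(1-\psi(h))\qquad\text{for }r'\in[\ell,11\Lambda\ell].$$
Combining these bounds with (9), we find
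$$E\gtrsim N\sigma^{d-2}\cdot\frac{h^2}{\ell}\cdot h^{-q}\ell^{q-1}(1-\psi(h))=N\sigma^{d-q}(1-\psi(h)).$$
Since $\psi(h)<1$, comparison with (8) proves the lemma. ∎

## D Tilting and Steepening Peaks

The first operation moves the reference slope $p$. It uses only continuity of $\varphi$.

**Lemma 14.** *Suppose that $f_p$ has a peak with direction $e$ and steepness $\sigma$. Then there is a $p'$ with $p'\cdot e\ge p\cdot e+\sigma/8$ such that $f_{p'}$ has peaks of one fixed type, with direction $e$ and arbitrarily small steepness.*

*Proof.* Write $s=c+te+w$ with $w\perp e$. On the cylinder $|t|\le\ell$, $|w|\le\delta\ell$, define
$$Q(s)=\frac\sigma4t-\epsilon t^2+K\epsilon|w|^2,\qquad \epsilon=\frac h{16\ell^2},\qquad K=\frac{16(M+1)}{\delta^2}.$$
The function $f_p-f_p(c)-Q$ vanishes at $c$. On the ends $|t|=\ell$, we have $Q\ge-5h/16$, so it is negative by (3). On the side $|w|=\delta\ell$, which is absent when $d=2$, we have $Q>Mh$, so it is negative by (2). It therefore attains its maximum at an interior point $c'$.

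Put $p'=p+\nabla Q(c')$. Then $(p'-p)\cdot e\ge\sigma/4-2\epsilon\ell=\sigma/8$. For small $t$ and $w\perp e$, maximality gives
$$f_{p'}(c'+te+w)\le f_{p'}(c')-\epsilon t^2+K\epsilon|w|^2.$$
Let $\delta'=1/(4\sqrt K)$, and let $\ell'$ be small. The quadratic on the right is at most $-\epsilon\ell'^2/2$ on $B(c'\pm\ell'e,\delta'\ell')$, and at most $9K\epsilon\ell'^2$ on $B(c',3\ell')$. This gives a peak of type $(\delta',36K)$, with width $\ell'$ and height $\epsilon\ell'^2/4$. Its steepness tends to zero with $\ell'$. ∎

The second operation keeps $p$ fixed and increases the steepness. If no steeper peak existed, we could build a tree of high points with more leaves than Lemma 13 allows. We select its nodes by Ekeland's variational argument [7].

**Lemma 15.** *Let $d\ge3$ and $q<1$, and suppose that $k$ is valid on $\Omega\cap B_R$. There are $\delta_*,\beta\in(0,1/2)$, depending only on $q$, with the following property. For each type $(\delta,M)$, there is a $\sigma_0(\delta,M)\in(0,1)$ such that, if $f_p$ has a peak of that type with direction $e$ and steepness $\sigma\le\sigma_0$, then for every unit $e'\perp e$ it has a peak of type $(\delta_*,6)$ with direction $e'$ and steepness in $[2\sigma,\sigma^\beta]$.*

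*Proof.* Choose an integer $b\ge2$ such that $\alpha=\ln b/\ln(100b)$ exceeds $1-q$. Set
$$\theta=\frac1{100b},\qquad\delta_*=\frac\theta2,\qquad\beta=\frac{\ln2}{2\ln(100b)}.$$
Write $f=f_p$ and $B=B(c,3\ell)$, and define
$$r_j=\theta^j\frac{\delta\ell}{32(M+1)},\qquad\eta_j=2^{-j}\frac h4,\qquad\lambda_j=\frac{\eta_j}{r_j}.$$
Let $J$ be the largest integer with $r_J\ge h$. For small $\sigma$, we have $J\ge1$ and
$$b^J\gtrsim\sigma^{-\alpha},\qquad2^{-J}\lesssim\sigma^{2\beta}. \tag{10}$$

Call $x\in B$ a *$j$-summit* if $f(s)\le f(x)+\lambda_j|s-x|$ for all $s\in B$. Given $y\in B$, let $x$ maximize $f(x)-\lambda_j|x-y|$ over $B$. By the triangle inequality $x$ is a $j$-summit, and
$$f(x)\ge f(y)+\lambda_j|x-y|. \tag{11}$$
We say that $x$ is *obtained from* $y$.

*Building the tree.* The root is a $0$-summit obtained from $c$. By (2) and (11), it lies within $4Mr_0$ of $c$.

Let $x$ be a node at level $j<J$, so that $x$ is a $j$-summit. For $i=1,\dots,b$, put $t_i=(1+i/b)r_j$ and consider the two balls
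$$B(x-t_ie',r_{j+1}),\qquad B(x+t_ie',r_{j+1}).$$
If for some $i$ we have $f<f(x)-\eta_j$ on both balls, stop the construction. Otherwise, for each $i$ choose $y_i$ in one of the two balls with $f(y_i)\ge f(x)-\eta_j$. The children of $x$ are $(j+1)$-summits $x_i$ obtained from the $y_i$.

Since $|y_i-x|\le3r_j$, the summit property of $x$ and (11) give
$$\lambda_{j+1}|x_i-y_i|\le f(x_i)-f(y_i)\le4\eta_j+\lambda_j|x_i-y_i|.$$
Hence $|x_i-y_i|\le4r_{j+1}/(\tfrac12-\theta)\le9r_{j+1}$. So $x_i$ is within $10r_{j+1}$ of the chosen center $x\pm t_ie'$, and within $3r_j$ of $x$.

By induction, all descendants of a level-$j$ node lie within $4r_j$ of it. All nodes therefore lie within $4(M+1)r_0=\delta\ell/8$ of $c$. In particular, $B(x,6r_j)\subset B$ for every level-$j$ node, so each step is well defined.

*The construction must stop.* Otherwise it produces $b^J$ leaves. By (11), each leaf $s$ satisfies
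$$f(s)\ge f(c)-\sum_j\eta_j\ge f(c)-h/2.$$
Take two leaves whose last common ancestor $x$ has level $j$. Each is within $14r_{j+1}$ of a center $x\pm t_ie'$, with different indices $i$. Their difference is therefore $\tau e'+w$, where
$$|\tau|\ge r_j/b=100r_{j+1},\qquad|w|\le28r_{j+1}.$$
Its length is at least $72r_{j+1}\ge h$, and its component along $e$ is at most $28r_{j+1}$. So (7) holds. Lemma 13 and (10) give $\sigma^{-\alpha}\lesssim\sigma^{q-1}$, which is false for small $\sigma$.

*The new peak.* Suppose that the construction stops at a node $x$ of level $j<J$, with index $i$. Since $r_j\le t_i\le2r_j$, the stopping rule gives (3) with center $x$, direction $e'$, width $t_i$, height $\eta_j$ and parameter $\delta_*$. The summit property gives (2) with $6$ in place of $M$.

The $\lambda_j$ increase, so the steepness lies between $\lambda_0/2$ and $\lambda_J$. Finally, $\lambda_0/2=4(M+1)\sigma/\delta\ge2\sigma$, while $\lambda_J\le2^{-J}\le\sigma^\beta$ for small $\sigma$, by (10). ∎

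## E Shortest Paths in the Plane

In this appendix $d=2$. We first give the Crofton argument for simply connected domains; compare [4].

**Lemma 16.** *If $\Omega$ is simply connected, then $\rho$ is conditionally negative definite.*

*Proof.* Fix $x_1,\dots,x_m\in\Omega$ and nearly shortest paths in $\Omega$ between them. Every compact subset of $\Omega$ lies in a closed simple polygon $P\subset\Omega$, by the Riemann mapping theorem and polygonal approximation. It therefore suffices to prove the claim for the path distance $\rho_P$ of such a polygon.

Consider a line $T$ that avoids the $x_i$ and the vertices of $P$. The set $T\cap P$ is a finite union of disjoint chords, each of which divides $P$ into two parts. A shortest path from $x_i$ to $x_j$ is polygonal and turns only at vertices of $P$, so it meets $T$ transversally. It cannot meet the same chord twice, since the chord would be a shortcut. Its number of intersections with $T$ thus equals the number of chords separating $x_i$ from $x_j$.

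This number is a sum of terms $(\mathbf 1_G(x_i)-\mathbf 1_G(x_j))^2$, where $G$ is one side of a chord. Each term is conditionally negative definite. Crofton's formula expresses the length of a path as the integral of its intersection count against a positive measure on lines, under which the excluded lines are null. Hence $\rho_P$ is conditionally negative definite. ∎

For domains with holes, we use the fact that a shortest path which bends is pinned to the boundary.

**Lemma 17.** *Let $x_0,y_0\in X$ satisfy $\rho(x_0,y_0)>|x_0-y_0|$. There is a finite set $Z\subset X\setminus\{x_0,y_0\}$ that meets every shortest path whose ends are close enough to $x_0$ and $y_0$. If exactly two shortest paths join $x_0$ to $y_0$, then $Z$ can be taken to consist of one point from each.*

*Proof.* Parametrize paths on $[0,1]$ at constant speed. A shortest path $\alpha$ from $x_0$ to $y_0$ is not a segment. So it has a subarc, contained in a chart, that is not a segment. Let its ends be $a=(s_a,z_a)$ and $b=(s_b,z_b)$.

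The segment $[a,b]$ must leave $X$. Hence $s_a\ne s_b$, say $s_a<s_b$, and the graph of $\varphi$ rises above the segment somewhere. Raise the line through $a$ and $b$ until it touches the graph from above on $[s_a,s_b]$. Call the raised line $T$, and let $\zeta=(s_0,\varphi(s_0))$ be a contact point. Then:

- $s_a<s_0<s_b$;
- $a$ and $b$ lie strictly below $T$;
- the graph lies on or below $T$ over $[s_a,s_b]$.

These properties persist, with the same $T$ and $\zeta$, under small changes of $a$ and $b$ within $X$.

They force any shortest path in the chart from $a$ to $b$ to pass through $\zeta$. The path cannot leave the strip $s_a\le s\le s_b$, since a vertical segment would be a shortcut. It cannot rise above $T$, since a segment of $T$ would be a shortcut. At $s=s_0$, the only remaining point of $X$ is $\zeta$.

Thus every shortest path uniformly close to $\alpha$ passes through $\zeta$, which is an interior point of $\alpha$. By the Arzelà–Ascoli theorem, the shortest paths from $x_0$ to $y_0$ form a compact set, and shortest paths with nearby ends are uniformly close to this set. A finite subcover gives $Z$. ∎

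**Lemma 18.** *Suppose that $\Omega$ is not simply connected. There are connected open sets $U,V\subset\Omega$ at positive distance, functions $A,F$ that are Lipschitz with respect to $\rho$, and a nonempty open interval $I\subset F(U)\cap(-F(V))$, such that (5) holds.*

*Proof.* Some loop in $\Omega$ winds around a point outside $\Omega$. By Assumption 2, it also winds around a point outside $X$. So the compact, locally contractible length space $X$ has a shortest non-contractible loop $\gamma$, of length $L>0$. Parametrize it by arc length.

Every non-contractible loop of length $L$ is an isometrically embedded circle. Otherwise a shortcut would split it into two shorter loops, one of them non-contractible.

*Step 1: a Jordan curve made of two shortest paths is non-contractible.* Suppose it were contractible. Its winding number about each point outside $X$ would vanish, so its inside $G$ would lie in $X$.

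The convex hull of $\overline G$ has at least three exposed points. Choose one that is not a common end of the two paths. A line close to the exposing line meets $G$ and cuts off a small cap that meets only one of the paths. A component of the intersection of this line with $G$ is a segment with both ends on that path. It is a strict shortcut, a contradiction.

*Step 2: some antipodal pair on $\gamma$ is joined by exactly two shortest paths.* Put $x_t=\gamma(t)$ and $y_t=\gamma(t+L/2)$. The two halves of $\gamma$ are distinct shortest paths between these points, so $\rho(x_t,y_t)>|x_t-y_t|$. Let $Z$ be given by Lemma 17 for $(x_0,y_0)$.

Suppose that $t$ is small and that a third shortest path $\alpha$ joins $x_t$ to $y_t$. It has a subarc that meets $\gamma$ exactly at its two ends $a$ and $b$. Together with a shortest arc of $\gamma$ from $a$ to $b$, this forms a Jordan curve of length $2\rho(a,b)$. By Step 1, $\rho(a,b)\ge L/2$, so the subarc is all of $\alpha$.

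By Step 1 again, $\alpha$ forms a non-contractible loop of length $L$ with each half of $\gamma$. Both loops are isometrically embedded circles. The path $\alpha$ passes through some $\zeta\in Z$, distinct from its ends. For small $\epsilon>0$, it follows that
$$\rho(\zeta,\gamma(t\pm\epsilon))=\rho(\zeta,\gamma(t))+\epsilon.$$
So $t$ is a strict local minimum of one of the finitely many functions $\rho(\zeta,\gamma(\cdot))$, $\zeta\in Z$. There are only countably many such $t$. Choose any other small $t$, and shift the parametrization so that it becomes $0$.

*Step 3: the formula.* Lemma 17 now gives points $\zeta_1=\gamma(t_1)$ and $\zeta_2=\gamma(t_2)$, with $-L/2<t_2<0<t_1<L/2$, such that
$$\rho(x,y)=\min_{i=1,2}\big(\rho(x,\zeta_i)+\rho(\zeta_i,y)\big)$$
for $(x,y)$ near $(x_0,y_0)$. This is (5), with $A=\rho(\cdot,\zeta_1)$ and $F=\rho(\cdot,\zeta_1)-\rho(\cdot,\zeta_2)$.

By Assumption 2, we can choose small connected open sets $U,V\subset\Omega$ whose closures are neighborhoods in $X$ of $x_0$ and $y_0$. For small $t$,
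$$F(x_t)=t_1+t_2-2t=-F(y_t).$$
The intervals $F(U)$ and $-F(V)$ therefore both contain a neighborhood of $t_1+t_2$, which provides $I$. ∎
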